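# The Complexity of Active Information Acquisition in Fixed Dimension: Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor observing a linear Gaussian target can plan its path off-line by searching a tree of Kalman covariances. Known pruning rules bound the error but leave open how many nodes must remain. For every fixed target dimension $n$ and a finite sensor state space, we determine how this number depends on the conditioning of the problem. Let $\kappa$ be the ratio of a given bound on the peak error of the optimal path to the smallest eigenvalue of the process noise covariance. A path that is $\epsilon$-optimal for the information about the final target state can be found in time $\kappa^{e_n}$ times a polynomial in the input length, the horizon and $1/\epsilon$, where
$$e_n=\tfrac12\left\lfloor (n-1)^2/4\right\rfloor .$$
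For $n\ge3$, this exponent cannot be lowered by any pruning rule that ignores future observation models nor, under the Strong Exponential Time Hypothesis, by any algorithm. For time-invariant targets with a polynomially bounded dynamics matrix, $\kappa$ can be replaced by a one-step signal-to-noise ratio, with no stability, observability or process-noise rank assumption. For $n\le2$ the scheme is fully polynomial for every model, whereas for $n\ge3$ achieving any constant additive error is NP-hard. The upper bounds rest on a geometric theorem: the covariances that an $n$-dimensional Kalman filter can reach have the volume growth of covariance matrices in dimension $n-1$.

## I. Introduction

Robots that monitor an environment or track a target must plan their measurements ahead, because each move restricts what can be observed later. When the target and the observations are linear and Gaussian, the estimation covariance does not depend on the measured values. Planning is then a deterministic control problem [2], [3]. Its search tree, however, grows exponentially with the horizon.

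Atanasov, Le Ny, Daniilidis and Pappas [1] introduced *reduced value iteration*, which extends the algebraic redundancy test of Vitus et al. [4] to sensors with dynamics. They bound its error in terms of the peak covariance $\beta_*$ of the optimal path and the smallest eigenvalue $\lambda$ of the process noise covariance. Anytime and multi-robot versions followed [5]. The analysis in [1] does not bound the size of the reduced tree. It also does not apply when $\lambda=0$, as in the mapping of a static field.

Other approaches leave the cost of near-optimal planning open as well. Submodularity gives approximation factors for information about a static field or an entire target trajectory [6], [7], but it can fail for filtering objectives [8]. Mixed-integer formulations [9] are exact but have no polynomial time bound. The inapproximability results of [10] for sensor selection use systems whose dimension grows with the input. The lower bounds of [11] for max-plus approximation concern the dependence on the accuracy.

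In fixed dimension, a grid on the covariances easily gives *some* polynomial dependence on $\kappa=\beta_*/\lambda$. The contribution of this paper is the exact exponent, and the identification of cases in which $\kappa$ plays no role. For finite sensor state spaces, the dependence is as follows.

| Target dimension $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Cost, up to polynomial factors | $1$ | $1$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^2$ | $\kappa^3$ |

The algorithm prunes with a relative tolerance, as in relaxed dynamic programming [12] and approximate Pareto sets [13]. The main new ingredient is a count of the covariances that a filter can reach. The polynomial factors have degree $O(n^3)$, which we have not tried to optimize. The results concern worst-case complexity and do not make high-dimensional maps tractable.

Section II states the problem, and Section III counts the reachable covariances. Section IV gives the algorithm. Section V gives the matching lower bounds and shows that the hardness disappears when the objective is information about the whole target trajectory. Section VI treats robot teams and continuous sensor states. The proofs of the theorems are in the appendices.

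## II. Problem Formulation

### A. Sensor and target models

We use the time-varying form of the model in [1]:
$$
\begin{aligned}
x_{t+1}&=f_t(x_t,u_t),\\
y_{t+1}&=A_ty_t+w_t, & w_t&\sim\mathcal N(0,W_t),\\
z_t&=H_t(x_t)y_t+v_t, & v_t&\sim\mathcal N(0,V_t(x_t)).
\end{aligned}
$$
The sensor state $x_t$ and the control $u_t$ belong to finite sets $\mathcal X$ and $\mathcal U$. The target state $y_t$ lies in $\mathbb R^n$, and $y_1$ is Gaussian with covariance $\Sigma_0$. The initial state and all noises are independent. We assume $V_t(x)\succ0$. The matrices $A_t$, $W_t$ and $\Sigma_0$ may be singular.

**Problem (Active Information Acquisition).** Given $x_0$ and a horizon $T$, choose $u_0,\dots,u_{T-1}$ to maximize the mutual information $\mathbb I(y_{T+1};z_{1:T})$.

Feedback does not improve the optimum [1, Thm. 1]. Let $M_t(x)=H_t(x)^\top V_t(x)^{-1}H_t(x)$. The covariance $\Sigma_t=\operatorname{Cov}(y_{t+1}\mid z_{1:t})$ satisfies $\Sigma_t=\rho_{t,x_t}(\Sigma_{t-1})$, where
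$$
\rho_{t,x}(\Sigma)=A_t\bigl(\Sigma^{-1}+M_t(x)\bigr)^{-1}A_t^\top+W_t .
$$
For singular $\Sigma$, the expression $(\Sigma^{-1}+M)^{-1}$ means $(I+\Sigma M)^{-1}\Sigma$. The map $\rho_{t,x}$ is monotone, and
$$
\rho_{t,x}(c\Sigma)\preceq c\,\rho_{t,x}(\Sigma)\qquad(c\ge1). \tag{1}
$$

Let $P_t$ be the prior covariance of $y_{t+1}$. Measurement updates preserve ranges, so every $\Sigma_t$ has the same range as $P_t$. The objective equals $\frac12\log\det P_T-\frac12\log\det\Sigma_T$, with determinants taken on that range.

### B. Notation

The dimension $n$ is fixed. The constants in $O(\cdot)$, and the polynomials $\operatorname{poly}(\cdot)$ in upper bounds, depend only on $n$. For running times, the data are rational and $f_t$ is given as a table. The input length $N$ includes $T$ in unary. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\|\cdot\|$ is the operator norm. We write $[C,D]=\{\Sigma:C\preceq\Sigma\preceq D\}$, and $\Pi_U$ is the orthogonal projector onto a subspace $U$.

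## III. The Reachable Covariances

**Definition 1 (Thompson distance [14]).** For positive semidefinite $X$ and $Y$, let
$$d(X,Y)=\inf\{r\ge0: e^{-r}Y\preceq X\preceq e^rY\}.$$
A set is *$\epsilon$-separated* if its distinct elements are at distance at least $\epsilon$.

This distance is invariant under invertible changes of coordinates. The interval $[I,\kappa I]$ contains 1-separated sets of size of order $\kappa^{\lfloor n^2/4\rfloor/2}=\kappa^{e_{n+1}}$. To obtain one, take the matrices $I+(\kappa-1)\Pi_U$ with $\dim U=\lfloor n/2\rfloor$, and space the subspaces at a suitable multiple of $\kappa^{-1/2}$. The next theorem shows that a Kalman filter always loses one dimension.

Let $\mathcal R_t$ be the set of covariances $\Sigma_t$ produced by all sequences in $\mathcal X^t$, whether or not they obey the sensor dynamics.

**Theorem 1 (Loss of one dimension).** *For every model, $1\le t\le T$, $C\succeq0$, $\kappa\ge1$ and $0<\epsilon\le1$, every $\epsilon$-separated subset of $\mathcal R_t\cap[C,\kappa C]$ has at most*
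$$
\kappa^{e_n}\operatorname{poly}\bigl(T,|\mathcal X|,\log(2\kappa),1/\epsilon\bigr)
$$
*elements.*

*Remark:* The bound does not depend on the entries of the model matrices. Nothing is assumed about the covariances before time $t$.

To see the idea, suppose that $\Sigma_t$ has a wide gap after its $k$th eigenvalue. Describing $\Sigma_t$ requires its top eigenspace $U$ to high accuracy, and $U$ has $k(n-k)$ parameters. Now consider the update that last opened the gap. If it added noise along a vector $v$, then $U$ nearly contains $v$. If it measured along $v$, then $U$ is nearly orthogonal to $v$. While the gap stays open, later updates can barely move $U$. Since $v$ comes from the model, only a subspace of an $(n-1)$-dimensional space remains to be described. The proof obtains this saving for all gaps at once by encoding them in the order in which they were opened.

## IV. Reduced Value Iteration with a Relative Tolerance

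### A. The algorithm

A node $(x,\Sigma)$ may be dropped if a retained node $(x,\Sigma')$ satisfies $\Sigma'\preceq(1+\theta)\Sigma$. Comparing all pairs of nodes would double the exponent of $\kappa$. We use keys instead.

**Lemma 1 (Keys).** *For $0<\theta\le1$, there is a polynomial-time map $\operatorname{key}_\theta$ on rational positive definite matrices such that:*

1. *equal keys imply $\Sigma'\preceq(1+\theta)\Sigma$;*
2. *each Thompson ball of radius one receives $O(\theta^{-n^2})$ distinct keys.*

If the covariances at a level are singular, we add the projector onto their common kernel before computing keys. This does not change their mutual distances.

**Algorithm 1.** The inputs are the model, $\epsilon\in(0,1]$ and a cutoff $\beta\in(0,\infty]$.

1. Set $\theta=\epsilon/(2T)$ and $S_0=\{(x_0,\Sigma_0)\}$.
2. For $t=1,\dots,T$:
   - Apply every control to every node of $S_{t-1}$.
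   - If $\beta<\infty$, discard the resulting nodes with $\Sigma\not\preceq2\beta I$.
   - Sort the remaining nodes by $(x,\operatorname{key}_\theta(\Sigma))$, and put one node from each class in $S_t$.
3. Return the controls of the most informative node of $S_T$.

### B. Error and running time

The *peak* of a path is $\max_{1\le t\le T}\|\Sigma_t\|$.

**Theorem 2 (Upper bounds).** *For every feasible path with peak at most $\beta$ and final covariance $\Sigma_T^*$, the set $S_T$ contains a node with $\Sigma\preceq(1+\epsilon)\Sigma_T^*$. In particular, if some optimal path has peak at most $\beta$, Algorithm 1 loses at most $n\epsilon/2$ nats. Its running time is bounded as follows.*

*(a) If $\lambda=\min_t\lambda_n(W_t)>0$ and $\lambda\le\beta<\infty$, it is $(\beta/\lambda)^{e_n}\operatorname{poly}(N,1/\epsilon)$.*

*(b) If $A_t=A$ and $W_t=W$ for all $t$, and $\beta=\infty$, it is*
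$$(1+s)^{e_n}\operatorname{poly}(N,\|A\|,1/\epsilon),\qquad s=\|W\|\max_{t,x}\|M_t(x)\|.$$

*(c) If $n\le2$ and $\beta=\infty$, it is $\operatorname{poly}(N,1/\epsilon)$ for every model.*

*Remark:* Part (b) allows singular process noise and unstable modes that are never observed. The covariances may therefore become exponentially ill-conditioned in $T$ while the running time stays polynomial.

*Remark:* The guarantee holds in the semidefinite order. The same set $S_T$ therefore serves for the trace, the largest eigenvalue, or the variance of any linear functional.

## V. Lower Bounds

### A. The exponent is optimal

Call an instance *$\kappa$-simple* if it has the following properties:

- all its models are time-invariant;
- it has two controls and scalar measurements;
- $A$ is nilpotent, $\|A\|=1$ and $W\succeq I$;
- $s\le3\kappa$, and every path has peak at most $\kappa$.

Call a deterministic pruning rule *causal* if its decisions at level $t$ do not depend on the observation models of states first reachable after time $t$. Algorithm 1 and the rules in [1], [4] are causal.

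**Theorem 3 (Lower bounds).** *Fix $n\ge3$ and consider $\kappa$-simple instances, with $\kappa$ given in binary.*

*(a) For every constant $c$, finding a path within $c$ nats of the optimum is NP-hard.*

*(b) Under the Strong Exponential Time Hypothesis (SETH), there is no $\eta>0$ for which a path within one nat of the optimum can be found in time $\kappa^{e_n-\eta}N^{O(1)}$.*

*(c) For arbitrarily large $\kappa$, there is a family of instances with $T,|\mathcal X|=O(\log\kappa)$ such that every causal rule losing at most one nat on the whole family retains at least $\kappa^{e_n}/\operatorname{poly}(\log\kappa)$ nodes at some level.*

Thus the exponents in both Theorem 2(a) and Theorem 2(b) are sharp. Part (c) needs no complexity assumption.

### B. The role of the objective

The hardness is specific to information about the *final* state. For the batch objective studied in [7], conditioning is irrelevant in every fixed dimension.

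**Theorem 4 (Trajectory information).** *For every fixed $n$ and every model of Section II, a path maximizing $\mathbb I(y_{1:T};z_{1:T})$ to within $\epsilon$ nats can be found in time $\operatorname{poly}(N,1/\epsilon)$.*

## VI. Applications

### A. Estimating a static field with a team

Suppose a static field is described by a fixed number $n$ of coefficients. Then $A=I$, $W=0$ and $s=0$. Theorem 2(b) gives a fully polynomial scheme, however accurate the sensors are.

The order of the measurements is irrelevant here. A team of $K$ robots with independent dynamics and measurement noises can therefore be treated as one sensor that executes their paths in turn, with horizon $KT$. The running time is polynomial in $K$ as well.

### B. Tracking with continuous vehicle states

Suppose that $\mathcal X$ is a metric space and, as in [1, Assumption 2],
$$M_t(x)\preceq\bigl(1+L_md_{\mathcal X}(x,x')\bigr)M_t(x').$$
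Let $\Lambda\ge1$ be a Lipschitz constant for all compositions of at most $T$ motion steps.

Round the state to a $\delta$-net after each step. By telescoping, the rounded and true paths under the same controls stay within distance $T\Lambda\delta$. For $\delta=\epsilon/(T\Lambda L_m)$, their information matrices agree within a factor $1+\epsilon$. By induction, so do their covariances. Applying Theorem 2(b) or (c) to the rounded model therefore gives the factor $(1+\epsilon)^3$ for the true one.

For a differential drive with bounded speed, heading differences are preserved and position differences grow linearly. Hence $\Lambda=O(T)$, and the reachable region has a net of size polynomial in $T$, $L_m$ and $1/\epsilon$.

## VII. Conclusion

For a finite-state sensor and a target of fixed dimension $n$, near-optimal planning costs $\kappa^{e_n}$ up to polynomial factors. For $n\ge3$ this is optimal among causal pruning rules and, under SETH, among all algorithms. The exponent is the volume growth rate of covariance matrices in dimension $n-1$, which explains the change in complexity between dimensions two and three. The optimal degree of the remaining polynomial in the horizon and the accuracy is open.

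## Appendix A: Proof of Theorem 1

Fix a finite set $\mathcal V\subset\mathbb R^n$ and a number $\eta>0$. A *chain* is a sequence $X_0=\eta I,X_1,\dots,X_m$ in which each step has one of the forms
$$
X_j=X_{j-1}+vv^\top\qquad\text{or}\qquad X_j^{-1}=X_{j-1}^{-1}+vv^\top,\qquad v\in\mathcal V .
$$

**Lemma 2.** *Every $\epsilon$-separated set of endpoints $X_m\in[I,\kappa I]$ of chains of length $m$ has at most $\kappa^{e_n}\operatorname{poly}(m,|\mathcal V|,\log(2\kappa),1/\epsilon)$ elements.*

*Proof.* Let $b_i$ be the power of two with $b_i\le\lambda_i(X_m)<2b_i$. There are at most $(1+\log_2\kappa)^n$ possible tuples $(b_i)$, so we may fix one. Put
$$K=(2n^3m)^2,\qquad g_k=\frac{b_k}{8Kb_{k+1}}\quad(1\le k<n).$$
Call $k$ *wide* if $g_k\ge1$. The product of the $g_k$ over the wide indices is at most $\kappa$.

For wide $k$, say that $Y$ *has gap $k$* if
$$\lambda_k(Y)\ge b_k/2\qquad\text{and}\qquad\lambda_{k+1}(Y)\le4b_{k+1}.$$
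If $Y$ and $Y'$ both have gap $k$, possibly with $Y=Y'$, then
$$\lambda_k(Y)\ge Kg_k\,\lambda_{k+1}(Y'). \tag{2}$$

Let $S$ be a set of wide indices, and suppose that $Y$ has all the gaps in $S$. Define $Y^S$ by keeping the eigenvectors of $Y$ and replacing $\lambda_i(Y)$ with
$$\mu_i^S=\prod_{k\in S,\ k\ge i}g_k .$$
By (2), this does not depend on the choice of eigenvectors, and
$$\lambda_i(Y)/\mu_i^S\ \text{ is nonincreasing in } i. \tag{3}$$

**Step 1: Open gaps are stable.** We claim that if consecutive matrices $Y,Y'$ of a chain both have all the gaps in $S$, then
$$d(Y^S,Y'^S)\le1/m. \tag{4}$$

The two matrices are comparable, so assume $Y\preceq Y'$. Let $O,O'$ be their orthogonal eigenvector matrices. Put $R=O'^\top O$ and $\mu=\mu^S$. Evaluating $Y\preceq Y'$ on the $i$th column of $O'$ gives $\lambda_j(Y)R_{ij}^2\le\lambda_i(Y')$.

The cuts in $S$ divide the indices into blocks. If $j<i$ lie in different blocks, applying (2) at each cut between them gives
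$$R_{ij}^2\le K^{-1}\mu_i/\mu_j\le K^{-1}.$$
At any cut, the two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms. Hence every entry of $R$ above the block diagonal has absolute value at most $nK^{-1/2}$.

Let $Z_{ij}=R_{ij}\sqrt{\mu_j/\mu_i}$. The diagonal blocks of $Z$ are those of $R$, so they have norm at most one. All other entries have absolute value at most $nK^{-1/2}$. Thus $\|Z\|\le1+n^2K^{-1/2}$. Since $|\det Z|=1$, we also have $\|Z^{-1}\|\le\|Z\|^{n-1}$. In coordinates where $Y'^S=I$, the matrix $Y^S$ is $ZZ^\top$. Their distance is therefore at most $2n^3K^{-1/2}=1/m$.

**Step 2: Every gap has a witness.** Let $k$ be wide. The matrix $X_m$ has gap $k$, and $X_0$ does not. After the last matrix without gap $k$, either $\lambda_k$ at least doubles or $\lambda_{k+1}$ at least halves. Hence there is a step $j_k$ such that $X_{j_k},\dots,X_m$ all have gap $k$, and one of the following holds:

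- (i) the step adds $vv^\top$ to the matrix and multiplies $\lambda_k$ by at least $2^{1/m}$;
- (ii) the step adds $vv^\top$ to the inverse and divides $\lambda_{k+1}$ by at least $2^{1/m}$.

Put $Y=X_{j_k}$ and $\lambda_i=\lambda_i(Y)$. Let $v_i$ be the coordinates of $v\ne0$ in an eigenbasis of $Y$.

In case (i), $vv^\top\preceq Y$ gives $\sum_i v_i^2/\lambda_i\le1$. Let $\alpha=\sum_{i\le k}v_i^2/\lambda_i$. For $x$ in the top $k$-dimensional eigenspace, Cauchy–Schwarz gives $(v^\top x)^2\le\alpha\,x^\top Yx$. By the min-max principle, $\lambda_k(Y-vv^\top)\ge(1-\alpha)\lambda_k$. Thus $\alpha\ge1-2^{-1/m}\ge1/(2m)$, and so
$$\sum_{i>k}v_i^2/\lambda_i\le2m\sum_{i\le k}v_i^2/\lambda_i .$$
By (3), for every set $S$ of gaps that $Y$ has,
$$\sum_{i>k}v_i^2/\mu_i^S\le2m\sum_{i\le k}v_i^2/\mu_i^S. \tag{5}$$
In case (ii), the same argument applied to $Y^{-1}$ gives
$$\sum_{i\le k}v_i^2\mu_i^S\le2m\sum_{i>k}v_i^2\mu_i^S. \tag{6}$$

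**Step 3: Encoding the gaps in order.** List the wide indices as $k_1,\dots,k_p$ in nondecreasing order of $j_k$. There are at most $n!$ orders, so fix one. Put $S_l=\{k_1,\dots,k_l\}$.

We construct lists $\mathcal L_l$ such that, for every chain with the fixed tuple and order, $X_m^{S_l}$ is within distance $4l$ of a member of $\mathcal L_l$. Start with $\mathcal L_0=\{I\}$.

For the inductive step, put $k=k_l$, $g=g_k$ and $Y=X_{j_k}$. By the choice of order, every matrix from $Y$ onward has all the gaps in $S_l$. Let $B=Y^{S_{l-1}}$ and $B'=Y^{S_l}$. By (4),
$$d(B,X_m^{S_{l-1}})\le1,\qquad d(B',X_m^{S_l})\le1 .$$
Thus some $C\in\mathcal L_{l-1}$ satisfies $d(B,C)\le r:=4l-3$.

Let $U$ be the top $k$-dimensional eigenspace of $Y$, and let the columns of $E$ be a basis of $U$. Then
$$B'=B+(g-1)E(E^\top B^{-1}E)^{-1}E^\top. \tag{7}$$
The eigenvalues of $B'$ are those of $B$, multiplied by $g$ for $i\le k$. Hence (5) and (6), with $S=S_l$, give respectively
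$$v^\top B'^{-1}v\le\frac{3m}{g}\,v^\top B^{-1}v,\qquad v^\top B'v\le3m\,v^\top Bv. \tag{8}$$

Change coordinates so that $C=I$. Transform $v$ as a vector in case (i) and as a covector in case (ii). This preserves (7) and the relevant inequality in (8). The right side of (7) is monotone and homogeneous in $B$, so
$$d\bigl(B',\,I+(g-1)\Pi_U\bigr)\le r .$$
It follows from (8) that, in the two cases respectively,
$$|\Pi_{U^\perp}v|^2\le\frac{3me^{2r}}g|v|^2,\qquad |\Pi_Uv|^2\le\frac{3me^{2r}}g|v|^2 .$$

Therefore $\Pi_U$ is within $O(\sqrt{m/g})$ of the projector onto a $k$-dimensional subspace that contains $v$, or onto one that is orthogonal to $v$. These two families are Grassmannians of dimensions $(k-1)(n-k)$ and $k(n-1-k)$. Both dimensions are at most $2e_n$, so each family has a $g^{-1/2}$-net of size $O(g^{e_n})$. Refining a ball of radius $O(\sqrt{m/g})$ around each net point gives a $g^{-1/2}$-net for the possible projectors $\Pi_U$, of size $O(g^{e_n}m^{n^2})$.

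If $\|\Pi_U-\Pi_{U'}\|\le g^{-1/2}$, then $|\Pi_Ux|^2\le2|\Pi_{U'}x|^2+2|x|^2/g$, and symmetrically. Hence
$$d\bigl(I+(g-1)\Pi_U,\ I+(g-1)\Pi_{U'}\bigr)\le\log3 .$$
Let $\mathcal L_l$ consist of the matrices $I+(g-1)\Pi_{U'}$, mapped back to the original coordinates, for all choices of $C$, $v$, the case and the net point. The distance from $X_m^{S_l}$ to this list is at most $1+r+\log3\le4l$, and
$$|\mathcal L_l|\le|\mathcal L_{l-1}|\cdot O\bigl(|\mathcal V|\,m^{n^2}g_{k_l}^{e_n}\bigr).$$
Consequently $|\mathcal L_p|\le\kappa^{e_n}\operatorname{poly}(m,|\mathcal V|)$.

**Step 4: Recovering the endpoint.** The ratio $b_k/b_{k+1}$ equals $8Kg_k$ when $k$ is wide, and lies in $[1,8K)$ otherwise. Therefore
$$b_nX_m^{S_p}\preceq X_m\preceq2(8K)^n\,b_nX_m^{S_p}.$$
So $X_m$ is within distance $R_0=O(\log(2m))$ of a member of $b_n\mathcal L_p$. A ball of radius $R_0$ contains $O((e^{2R_0}/\epsilon)^{n^2})$ points of an $\epsilon$-separated set. To see this, move its center to $I$ and divide the matrix entries into intervals of length $\epsilon e^{-R_0}/(3n)$. This last factor is $\operatorname{poly}(m,1/\epsilon)$. ∎

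*Proof of Theorem 1.* If $C$ is singular, add the projector onto its kernel to both $C$ and $W_t$. All matrices in $[C,\kappa C]$ have the same range, so their mutual distances do not change. We may thus assume $C\succ0$.

The set being counted is finite and depends continuously on the model. Under a sufficiently small perturbation, it remains $\epsilon/2$-separated and lies in $[C/2,2\kappa C]$. First perturb every $A_\tau$ to be invertible, and set
$$F_\tau=(C/2)^{-1/2}A_t\cdots A_{\tau+1}.$$
Then add $\eta F_0^{-1}F_0^{-\top}$ to $\Sigma_0$, for small $\eta>0$.

In the coordinates $F_\tau\Sigma_\tau F_\tau^\top$, the dynamics matrix is the identity. Split the original prior, each process noise covariance and each information matrix into $n$ terms of rank at most one. Every sensor sequence then gives a chain of length $n(2t+1)$, with $|\mathcal V|\le n(1+t+t|\mathcal X|)$. The endpoints being counted lie in $[I,4\kappa I]$, and Lemma 2 applies. ∎

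## Appendix B: Proof of Theorem 2

*Proof of Lemma 1.* We use size reduction, as in lattice basis reduction. Write $\Sigma=LDL^\top$, with $L$ unit lower triangular and $D$ diagonal. Let $\Delta$ be the diagonal matrix of powers of two with $\Delta_{ii}^2\le D_{ii}<4\Delta_{ii}^2$.

Integer row operations give $\Delta^{-1}L\Delta=ZE$. Here both factors are unit lower triangular, $Z$ is integral, and the off-diagonal entries of $E$ lie in $[-\frac12,\frac12)$. Thus
$$\Sigma=\Delta Z\,X\,Z^\top\Delta,\qquad X=E\,\Delta^{-2}D\,E^\top,$$
and $c^{-1}I\preceq X\preceq cI$ for a constant $c=c(n)$. The key consists of $\Delta$, $Z$ and the entries of $X$ rounded down to multiples of $\theta/(nc)$. Equal keys give $\|X-X'\|\le\theta/c$, which proves the first property.

The pivots $D_{ii}$ are Schur complements, so they are monotone and homogeneous in $\Sigma$. Only $O(1)$ matrices $\Delta$ therefore occur in a unit ball. If two matrices in the ball share $\Delta$, then $Z^{-1}Z'$ is an integer matrix of norm $O(1)$. So only $O(1)$ matrices $Z$ occur. There are $O(\theta^{-n^2})$ possible roundings of $X$. ∎

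**Lemma 3 (Bridge variance).** *If $A_t=A$ and $W_t=W$, then for $1\le\tau\le t\le T$,*
$$\|\operatorname{Cov}(y_\tau\mid y_1,y_{t+1})\|\le\|W\|\operatorname{poly}(T,\|A\|).$$

*Proof.* Choose $r\in[1,1+1/T]$ at distance at least $1/(2(n+1)T)$ from the moduli of all eigenvalues of $A$. For $|\zeta|=r$,
$$\|(\zeta I-A)^{-1}\|\le\frac{\|\zeta I-A\|^{n-1}}{|\det(\zeta I-A)|}\le(2+\|A\|)^{n-1}\bigl(2(n+1)T\bigr)^n=:R.$$
For integers $j$, define
$$\Gamma_j=\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^j(\zeta I-A)^{-1}\,d\zeta .$$
These matrices are real, and $\|\Gamma_j\|\le eR$ for $j<T$. They satisfy $\Gamma_jA=\Gamma_{j+1}-\mathbf 1_{\{j=-1\}}I$. By induction on $q$, for $p\ge1$ and $q\ge0$,
$$\Gamma_{-p}A^q=\Gamma_{q-p}-\mathbf 1_{\{q\ge p\}}A^{q-p}.$$

After subtracting the known contribution of $y_1$, we may take $y_1=0$. The last identity, with $p=t+1-\tau$, gives
$$y_\tau+\Gamma_{-p}\,y_{t+1}=\sum_{j=1}^t\Gamma_{\tau-1-j}\,w_j .$$
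The estimator $-\Gamma_{-p}y_{t+1}$ of $y_\tau$ thus has error covariance of norm at most $Te^2R^2\|W\|$. The conditional covariance is no larger. ∎

**Lemma 4.** *If $A_t=A$ and $W_t=W$, then $\mathcal R_t$ is covered by $\operatorname{poly}(T,|\mathcal X|)$ intervals $[C,\kappa C]$ with $\kappa\le(1+s)\operatorname{poly}(T,\|A\|)$.*

*Proof.* Take all means to be zero. Let $\xi$ be a standard Gaussian vector, of dimension $q\le2n$, that is linearly equivalent to $(y_1,y_{t+1})$. If $q=0$, then $\mathcal R_t=\{0\}$. Otherwise write
$$y_{t+1}=F\xi,\qquad y_\tau=G_\tau\xi+\tilde y_\tau,$$
where the $\tilde y_\tau$ are jointly independent of $\xi$. Their covariances are bounded by Lemma 3.

Stack the whitened measurements $V_\tau^{-1/2}z_\tau$. They equal a linear function of $\xi$ plus independent noise with covariance $I+Q$, where $Q\succeq0$ and
$$1+\operatorname{tr}Q=1+\sum_\tau\operatorname{tr}\bigl(M_\tau(x_\tau)\operatorname{Cov}(\tilde y_\tau)\bigr)\le\gamma:=(1+s)\operatorname{poly}(T,\|A\|).$$
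The posterior precision $\Omega$ of $\xi$ therefore satisfies
$$J/\gamma\preceq\Omega\preceq J,\qquad J=I+\sum_\tau G_\tau^\top M_\tau(x_\tau)G_\tau .$$

The matrix $J$ is a sum of at most $m=n(T+2)$ terms $uu^\top$. The vectors $u$ come from a fixed set of size at most $2n+nT|\mathcal X|$. Among the vectors in the sum, choose $q$ whose determinant is largest in absolute value, and let $J_0$ be the sum of their terms. By Cramer's rule, every vector in the sum is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $J_0\preceq J\preceq2nmJ_0$.

Since $\Sigma_t=F\Omega^{-1}F^\top$, we obtain
$$\Sigma_t\in[C,\,2nm\gamma C],\qquad C=FJ_0^{-1}F^\top/(2nm).$$
There are at most $(2n+nT|\mathcal X|)^{2n}$ choices of $J_0$. ∎

*Proof of Theorem 2.* Let $(x_t^*,\Sigma_t^*)$ be a feasible path with peak at most $\beta$. We show by induction that $S_t$ contains a node $(x_t^*,\Sigma)$ with $\Sigma\preceq(1+\theta)^t\Sigma_t^*$.

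By (1), the node from the previous level has a child at $x_t^*$ whose covariance is at most $(1+\theta)^{t-1}\Sigma_t^*$. Since $(1+\theta)^T\le1+\epsilon\le2$, this child passes the cutoff. Replacing it with the retained node of the same key costs a further factor $1+\theta$. This proves the error bound.

Every stored matrix is an exact conditional covariance. Its entries are ratios of determinants of rational matrices of polynomial size and bit length. Each node therefore costs $\operatorname{poly}(N,1/\epsilon)$ time, including its share of the sorting.

A maximal 1-separated subset gives a cover by unit balls. By Theorem 1 and Lemma 1, the number of nodes in $S_t$ with covariance in a given interval $[C,\kappa C]$ is thus at most
$$\kappa^{e_n}\operatorname{poly}\bigl(T,|\mathcal X|,\log(2\kappa),1/\epsilon\bigr).$$
It remains to choose the intervals. In each case below, $\log\kappa\le\operatorname{poly}(N)$.

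For (a), all retained covariances lie in $[\lambda I,2\beta I]$. For (b), use Lemma 4.

For (c), write the whole target trajectory as an affine function of a standard Gaussian vector. The posterior precision of that vector is $I+J$, where $J\succeq0$ and $\operatorname{tr}J=\sum_\tau\operatorname{tr}(M_\tau(x_\tau)P_{\tau-1})$. Hence $\mathcal R_t\subseteq[P_t/\kappa,P_t]$ for
$$\kappa=1+\sum_\tau\max_x\operatorname{tr}\bigl(M_\tau(x)P_{\tau-1}\bigr).$$
Since $e_1=e_2=0$, the count is polynomial. ∎

## Appendix C: Proof of Theorem 3

Put $\nu=n-1$, $k=\lfloor\nu/2\rfloor$ and $r=\nu-k$. Then $D:=kr=2e_n\ge1$.

**Lemma 5 (Adding matrices with a filter).** *Suppose we are given $m$ menus, each containing one or two integer $k\times r$ matrices. Let $Q,G\ge1$ be integers, with $\sum_p\|Z_p\|\le Q$ for every selection $Z_1,\dots,Z_m$ from the menus. One can construct in polynomial time a $\kappa$-simple instance with $T,|\mathcal X|=O(m)$ and $Q^2\le\kappa\le GQ^2\operatorname{poly}(m)$, whose sensor paths correspond to the selections. A selection with sum zero gathers at least $\frac12\log G$ more nats than any selection with nonzero sum.*

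*Proof.* **The target.** Let the target be the shift register
$$y_{t+1}^i=y_t^{i+1}+w_t^i\quad(i<n),\qquad y_{t+1}^n=w_t^n .$$
Set $W=\operatorname{diag}(1,\dots,1,B^2)$ and $\Sigma_0=B^2I$, where the integer $B$ is chosen below.

There are independent $\mathcal N(0,B^2)$ variables $\phi_1,\phi_2,\dots$ such that $y_t^i$ equals $\phi_{t+i-1}$ plus fewer than $n$ unit-variance noises. Different values of $t+i-1$ involve independent noises. Thus $y_t$ is a noisy window of $n$ consecutive terms of $\phi$. Every covariance is at most $\kappa I$, where $\kappa=B^2+n$.

Divide $\phi$ into blocks
$$(\phi_{p\nu+1},\dots,\phi_{p\nu+\nu})=(\xi_p,a_p)\in\mathbb R^r\times\mathbb R^k,\qquad p\ge0.$$
At time $(p-1)\nu+i$, with $1\le i\le\nu$, the window runs from entry $i$ of block $p-1$ to entry $i$ of block $p$.

**The sensor.** There are $m$ rounds of $\nu$ steps. At the start of round $p$, the sensor selects $Z_p$. Put $C_p=Z_p/Q$. During the round, it measures the coordinates of
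$$\xi_p-\xi_{p-1}\qquad\text{and then}\qquad a_p-a_{p-1}-C_p\xi_p, \tag{9}$$
one at a time. The term $a_0$ is omitted in round 1. Each functional involves only the current window. The sensor applies it to $y_t$, with unit measurement noise.

Each observation row has squared norm at most 3, so $s\le3\kappa$. Each quantity in (9) is observed with an error that is independent of $\phi$ and has variance at most $1+3n$.

After the last round come $r$ steps with $H=0$, so $T=m\nu+r$. The sensor state consists of a clock and the current binary choice. This makes all the models time-invariant.

The first $k$ coordinates of $y_{T+1}$ equal $a_m$ plus noise of variance $O(1)$. The other coordinates are independent of these and of all measurements. Hence the information equals a constant minus $\frac12\log\det\Sigma^a$, where $\Sigma^a\succeq I$ is the leading $k\times k$ block of $\Sigma_T$. Write $\bar C_p=C_1+\dots+C_p$, so that $\|\bar C_p\|\le1$.

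**Zero sum.** With $a_0$ omitted, summation by parts gives
$$a_m-\bar C_m\xi_m=\sum_{p=1}^m(a_p-a_{p-1}-C_p\xi_p)-\sum_{p=2}^m\bar C_{p-1}(\xi_p-\xi_{p-1}).$$
If $\bar C_m=0$, substituting the measurements estimates $a_m$ with root-mean-square error $O(m)$. Thus $\det\Sigma^a\le(cm^2)^n$ for a constant $c=c(n)\ge1$.

**Nonzero sum.** Some entry satisfies $|(\bar C_m)_{lj}|\ge1/Q$. Let $\mathbf e$ be the $j$th coordinate vector of $\mathbb R^r$. Define a deterministic sequence $\psi$ whose block $p$ is $(\mathbf e,\bar C_p\mathbf e)$ for $0\le p\le m$, with $\bar C_0=0$, and whose later blocks vanish. Then $|\psi|^2\le2(m+1)$, and every functional in (9) vanishes on $\psi$.

The Gaussian variable $\langle\phi,\psi\rangle/|\psi|$ is therefore independent of the measurements. It has variance $B^2$, and its covariance with $y_{T+1}^l$ is $B^2(\bar C_m)_{lj}/|\psi|$. Using $\Sigma^a\succeq I$, we get
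$$\det\Sigma^a\ge\Sigma^a_{ll}\ge\frac{B^2}{2(m+1)Q^2}.$$
Take the least integer $B$ with $B^2\ge2G(m+1)Q^2(cm^2)^n$. ∎

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [15]. *Under SETH, for every $\eta>0$ there is a $\delta>0$ such that Subset Sum with $m_0$ positive integers and target $\tau$ cannot be solved in time $O(\tau^{1-\eta}2^{\delta m_0})$.*

*Proof of Theorem 3.* Take a Subset Sum instance and discard the integers larger than $\tau$. Let $L=\lfloor\tau^{1/D}\rfloor+1$. Write each integer with $D$ digits in base $L$, and arrange its digits in a $k\times r$ matrix $Z_p$.

Let $\tau_0,\dots,\tau_{D-1}$ be the digits of $\tau$. A subset sums to $\tau$ exactly when its digitwise sums equal
$$\tau_j+Lc_{j+1}-c_j\qquad(0\le j<D)$$
for some carries $c_j\in\{0,\dots,m_0\}$ with $c_0=c_D=0$. Each of the $(m_0+1)^{D-1}$ carry sequences defines a target matrix $Z$.

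For each such $Z$, apply Lemma 5 to the menus $\{0,Z_p\}$ followed by $\{-Z\}$, with $Q=O(m_0L)$. If a zero-sum selection exists, every path that loses less than $\frac12\log G$ nats has sum zero. Checking the returned paths therefore decides Subset Sum. Taking a constant $G>e^{2c}$ proves (a).

For (b), take $G=9$, and assume without loss of generality that $\eta<e_n$. Then $\kappa\le\tau^{1/e_n}\operatorname{poly}(m_0)$. The supposed algorithm would solve Subset Sum in time
$$\tau^{1-\eta/e_n}(m_0+\log\tau)^{O(1)},$$
contradicting [15].

For (c), let $L$ be a power of two. Use the menus $\{0,2^iE_{lj}\}$ for all matrix units $E_{lj}$ and all $0\le i<\log_2L$. Follow them with $\{-Z\}$, where $Z$ ranges over $\{0,\dots,L-1\}^{k\times r}$. Take $Q=2DL$ and $G=9$ for all these instances.

The instances differ only in the observation models of the last round, so a causal rule retains the same nodes before that round in all of them. Each $Z$ is the sum of exactly one selection from the earlier menus. If that selection has been dropped, the rule loses more than one nat on instance $Z$. It must therefore retain at least $L^D\ge\kappa^{e_n}/\operatorname{poly}(\log\kappa)$ nodes. ∎

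## Appendix D: Proof of Theorem 4

We use approximate barycentric spanners [16]. *From a finite set of rational vectors in $\mathbb R^D$, one can select in polynomial time at most $D$ vectors such that every vector in the set is a linear combination of them with coefficients in $[-2,2]$.* We sharpen the resulting factor by taking powers, an idea used by Barvinok [17].

Consider a path prefix ending at time $t$, with covariance $\Sigma_t$ and accumulated information
$$\iota=\tfrac12\sum_{\tau\le t}\log\det\bigl(I+\Sigma_{\tau-1}M_\tau(x_\tau)\bigr).$$
Fix a continuation. Its measurements equal a linear function of $y_{t+1}$ plus independent Gaussian noise. By the chain rule, the total information is
$$c+\tfrac12\log p(J),\qquad p(J)=e^{2\iota}\det(I+\Sigma_tJ),$$
where $c$ and $J\succeq0$ depend only on the continuation. The polynomial $p$ has rational coefficients and degree at most $n$. It is positive for $J\succeq0$.

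For an integer $q\ge1$, the polynomial $p^q$ has at most $D=(nq+1)^{n^2}$ coefficients. Run a forward search. At each time and sensor state, retain only the prefixes whose polynomials $p_i^q$ are selected as a spanner of the candidates. Every candidate $p$ then satisfies
$$p(J)^q\le2D\max_i p_i(J)^q\qquad\text{for all }J\succeq0.$$
For any continuation, replacing the prefix by the best retained one loses at most $\log(2D)/(2q)$ nats. Starting from an optimal path and making this replacement at each level loses at most $T\log(2D)/(2q)$ in total. This is at most $\epsilon$ for some $q=O((T/\epsilon)\log(2T/\epsilon))$. The number of nodes and the bit lengths of all coefficients are polynomial. ∎
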